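# Rethinking the convergence of absolute compressors as a quadratic identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu, Dutta, Abdelmoniem, Banerjee, Canini and Kalnis proved that error-feedback SGD with an absolute compressor, such as the hard-threshold sparsifier, keeps the asymptotic rate and linear speedup of uncompressed SGD on convex problems. We give a simpler proof of this theorem. At any one point, the gradient of a smooth convex function agrees with that of a quadratic with the same minimizer. The law of cosines for this quadratic splits the first-order effect of a step exactly into progress, contraction and compression error. This identity replaces the perturbation estimates of earlier proofs. It requires no additional assumption, and it yields a descent lemma with twice the step-size range, twice the contraction and one third of the compression term.

## 1 Introduction

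In distributed training with error feedback (EF), each worker stores the part of its update that compression removed and sends it later. The main theorem of Sahu et al. [1, Theorem 9, which contains Theorems 4 and 5] concerns compressors whose error is bounded by a constant. It says that on convex problems they affect only the higher-order terms of the convergence rate.

The difficulty is that EF involves two sequences. Gradients are evaluated at the iterate $x_t$, while the point that takes SGD steps is a virtual iterate $y_t$. One must therefore bound the mixed product $\langle\nabla f(x_t),y_t-x^\star\rangle$ from below.

The proofs in [1, 2, 3, 4] make a round trip. They move from $y_t$ to $x_t$ by Young's inequality and absorb the resulting gradient norm by smoothness. They then apply strong convexity at $x_t$ and return to $y_t$ by a second Young's inequality. This suggests a question: *can the mixed product be evaluated without moving either point?*

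Consider first a quadratic with Hessian $H$, and write $\|u\|_H^2=\langle u,Hu\rangle$. Since $\nabla f(x)=H(x-x^\star)$, the law of cosines gives

$$
2\langle\nabla f(x),y-x^\star\rangle=\underbrace{\|x-x^\star\|_H^2}_{\text{progress}}+\underbrace{\|y-x^\star\|_H^2}_{\text{contraction}}-\underbrace{\|x-y\|_H^2}_{\text{compression error}}. \tag{1}
$$

Each term is already at the point where the analysis needs it. Moreover, (1) involves the gradient at $x$ only, so $H$ is free to depend on $x$. The mean value theorem supplies such a matrix for every smooth convex function.

The contributions are as follows.

(*i*) **A descent lemma from one identity (§4).** We prove the one-step bound for EF using (1) and eigenvalue bounds on $H$. The same matrices control the gradient noise.

(*ii*) **The full convergence theorem (§5).** A single telescoping sum gives all three parts of [1, Theorem 9], with the same averaged iterates and explicit constants. For completeness we also prove the non-convex bound [1, Theorem 6]. Its original proof was already short, and we claim no new idea for it.

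## 2 Related work

**Error feedback** entered distributed learning with [5]. Its analysis through virtual iterates [6] adapts the perturbed iterate method of [7]. The round-trip argument appears in [2] for one worker and in [3] for several, and [1] takes its descent lemma from [3]. Tight Lyapunov analyses for contractive compressors, a different class, are given in [8].

**Absolute compressors** also appear in [9, 10], and with acceleration in [11]. The closest later work is by Danilova and Gorbunov [4]. They extend [1] to arbitrary sampling and variance reduction, and describe their proof as close to that of [1]. Khirirat et al. [10] study a Hessian-aided variant of EF, starting from quadratics and then treating general functions. Our matrices occur only in the proof.

**Proof techniques.** Writing a gradient difference through an averaged Hessian is classical, both for gradient descent [12] and for stochastic methods [13]. The Euclidean law of cosines is standard in non-convex analyses with stale gradients [14]. Weighted telescoping and the step-size choices follow [15, 2, 1]. What we add is the use of the law of cosines *in the averaged-Hessian form* to handle the two EF sequences. We have not seen this in earlier analyses of EF.

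## 3 Background on Error-Feedback (EF) SGD

The task is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where worker $i$ holds the differentiable function $f_i$. At iteration $t$, it draws $g_{i,t}=\nabla f_i(x_t)+\xi_{i,t}$.

**Algorithm 1 (Distributed EF SGD [1]).** Given $x_0$, a compressor $\mathcal C$ and step-sizes $\gamma_t>0$, set $e_{i,0}=0$ and repeat

$$
\Delta_{i,t}=\gamma_t\,\mathcal C\Big(\frac{e_{i,t}}{\gamma_t}+g_{i,t}\Big),\qquad
e_{i,t+1}=e_{i,t}+\gamma_tg_{i,t}-\Delta_{i,t},\qquad
x_{t+1}=x_t-\frac1n\sum_i\Delta_{i,t}.
$$

Let $\bar e_t$ and $\bar g_t$ be the averages over workers, and define the virtual iterate $y_t=x_t-\bar e_t$. The transmitted vectors cancel in $x_{t+1}-\bar e_{t+1}$, so

$$
y_0=x_0,\qquad y_{t+1}=y_t-\gamma_t\bar g_t. \tag{2}
$$

### 3.1 Assumptions

The assumptions and their numbering are those of [1]. We write $\mathbb E_t$ for expectation given everything before the gradients of iteration $t$ are drawn.

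**Assumption 1 (Smoothness).** For some $L>0$ and all $i,x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

**Assumption 2 (Global minimum).** The function $f$ attains its minimum $f^\star$ at a point $x^\star$.

**Assumption 3 (Bounded noise).** $\mathbb E_t\xi_{i,t}=0$ and $\mathbb E_t\|\xi_{i,t}\|^2\le M\|\nabla f_i(x_t)\|^2+\sigma^2$, where $M,\sigma\ge0$.

**Assumption 4 (Bounded similarity).** For some $C,\zeta\ge0$ and all $x$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le C\|\nabla f(x)\|^2+\zeta^2.$$

**Assumption 5 ($\mu$-strong convexity).** For some $\mu\ge0$ and all $i,x,y$,
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

**Remark 1.** We adopt two conventions that are implicit in the proofs of [1]. First, the noises of different workers are uncorrelated given the past. Second, in the non-convex case $L$-smoothness includes $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

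Since the variances of uncorrelated noises add, Assumption 3 gives

$$
\mathbb E_t\bar g_t=\nabla f(x_t),\qquad
\mathbb E_t\|\bar g_t\|^2\le\|\nabla f(x_t)\|^2+\frac M{n^2}\sum_i\|\nabla f_i(x_t)\|^2+\frac{\sigma^2}n. \tag{3}
$$

Throughout, we use the abbreviations

$$
D=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2,\qquad \Lambda=L\Big(1+\frac{2M}n\Big),\qquad S=\frac{\sigma^2+2MD}n.
$$

## 4 A quadratic perspective on error feedback

### 4.1 Each gradient is the gradient of a quadratic

We need the following form of the mean value theorem. It does not require second derivatives.

**Lemma 1.** *Let Assumptions 1, 2 and 5 hold. For every $x$ and $i$, there is a symmetric matrix $H_i$ such that*
$$
\nabla f_i(x)=\nabla f_i(x^\star)+H_i(x-x^\star),\qquad \mu I\preceq H_i\preceq LI.
$$

*Proof.* If $f_i$ is $C^2$, Assumptions 1 and 5 say that $\mu I\preceq\nabla^2f_i\preceq LI$. Take $H_i=\int_0^1\nabla^2f_i(x^\star+s(x-x^\star))\,ds$.

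In general, convolve $f_i$ with smooth probability densities whose supports shrink to $\{0\}$. The resulting smooth functions are averages of translates of $f_i$, so they satisfy Assumptions 1 and 5. Their gradients converge pointwise to $\nabla f_i$, because a differentiable convex function on $\mathbb R^d$ has a continuous gradient [16, Corollary 25.5.1]. Their matrices lie in the compact set $\{H:\mu I\preceq H\preceq LI\}$, and any limit point serves as $H_i$. ∎

### 4.2 The descent lemma

**Lemma 2.** *Let Assumptions 1, 2, 3 and 5 hold, and let $\gamma_t\le\frac1{2\Lambda}$. For any compressor,*

$$
\mathbb E_t\|y_{t+1}-x^\star\|^2\le(1-\mu\gamma_t)\|y_t-x^\star\|^2-\frac{\gamma_t}2\big(f(x_t)-f^\star\big)+L\gamma_t\|\bar e_t\|^2+\gamma_t^2S.
$$

*Proof.* Fix the past, and put $a=x_t-x^\star$ and $b=y_t-x^\star$, so that $a-b=\bar e_t$. Take the matrices $H_i$ of Lemma 1 at $x_t$, and let $H$ be their average. Then $\mu I\preceq H\preceq LI$, and $\nabla f(x_t)=Ha$ because $\nabla f(x^\star)=0$. By (2) and the law of cosines (1),

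$$
\begin{aligned}
\mathbb E_t\|y_{t+1}-x^\star\|^2
&=\|b\|^2-2\gamma_t\langle Ha,b\rangle+\gamma_t^2\,\mathbb E_t\|\bar g_t\|^2\\
&=\|b\|^2-\gamma_t\|b\|_H^2-\gamma_t\|a\|_H^2+\gamma_t\|\bar e_t\|_H^2+\gamma_t^2\,\mathbb E_t\|\bar g_t\|^2.
\end{aligned}
$$

The eigenvalues of $H$ and $H_i$ lie in $[0,L]$. Hence $\|Ha\|^2\le L\|a\|_H^2$ and $\|H_ia+\nabla f_i(x^\star)\|^2\le2L\|a\|_{H_i}^2+2\|\nabla f_i(x^\star)\|^2$. So (3) becomes

$$
\mathbb E_t\|\bar g_t\|^2\le\Lambda\|a\|_H^2+S.
$$

Substitute this and use $\gamma_t\Lambda\le\frac12$. The claim follows from

$$
\|b\|_H^2\ge\mu\|b\|^2,\qquad
\|\bar e_t\|_H^2\le L\|\bar e_t\|^2,\qquad
\|a\|_H^2=\langle\nabla f(x_t),x_t-x^\star\rangle\ge f(x_t)-f^\star,
$$

where the last inequality is convexity. ∎

### 4.3 Discussion

**Comparison with the existing proof.** The proof in [1] imports the co-coercivity inequality

$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big)$$

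and applies it three times. Here Lemma 1 takes its place, and the estimates that pass between $x_t$ and $y_t$ are no longer needed.

| | Descent lemma in [1, 3] | Lemma 2 |
|---|---|---|
| Mixed product | Young's inequality with a tuned parameter, co-coercivity, strong convexity, Young's inequality again | Identity (1) and eigenvalue bounds |
| Gradient norms in (3) | Co-coercivity for each $f_i$ and for $f$ | The same eigenvalue bounds |
| Largest step-size | $1/(4\Lambda)$ | $1/(2\Lambda)$ |
| Contraction factor | $1-\mu\gamma_t/2$ | $1-\mu\gamma_t$ |
| Coefficient of the squared error | $3L\gamma_t$ | $L\gamma_t$ |

**Tightness and scope.** Lemma 2 is an equality, for every value of $\bar e_t$, when $f_i(x)=\frac L2\|x\|^2$, $\mu=L$, $M=\sigma=0$ and $x_t=x^\star$. The arguments of [2, 4] also cover quasi-strong convexity, which is weaker than the hypothesis of [1]. We do not address that extension.

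## 5 Absolute compressors and their convergence

**Definition 1 (Absolute compressor [1]).** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an *absolute compressor* with parameter $\kappa>0$ if $\mathbb E_{\mathcal C}\|u-\mathcal C(u)\|^2\le\kappa^2$ for every $u$.

For example, the hard-threshold sparsifier with threshold $\lambda$ has $\kappa^2=d\lambda^2$.

In Algorithm 1, $e_{i,t+1}=\gamma_t(u-\mathcal C(u))$, where $u$ is the input of the compressor. With the convention $\gamma_{-1}=0$, Jensen's inequality therefore gives

$$
\mathbb E\|\bar e_t\|^2\le\gamma_{t-1}^2\kappa^2\qquad(t\ge0). \tag{4}
$$

### 5.1 Convex convergence

Let $R_0=\|x_0-x^\star\|^2$. For weights $w_t>0$, put

$$
W_T=\sum_{t=0}^Tw_t,\qquad \bar x_T=\frac1{W_T}\sum_{t=0}^Tw_tx_t,\qquad P_T=\mathbb Ef(\bar x_T)-f^\star.
$$

**Theorem 1** ([1, Theorem 9], with explicit constants). *Let Assumptions 1, 2, 3 and 5 hold, let $T\ge1$, and run Algorithm 1 with an absolute compressor.*

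*(i) Suppose $\mu>0$. Put $\varepsilon=\frac S{\mu T}+\frac{L\kappa^2}{\mu^2T^2}$ and $\ell=\ln(3+\mu TR_0/\varepsilon)$. The constant step-size $\gamma=\min\{\frac1{4\Lambda},\frac{2\ell}{\mu T}\}$ and weights $w_t=(1-\mu\gamma/2)^{-(t+1)}$ give*

$$
P_T\le8\Lambda R_0\exp\Big(-\frac{\mu T}{8\Lambda}\Big)+\frac{5\ell S}{\mu T}+\frac{9\ell^2L\kappa^2}{\mu^2T^2}.
$$

*(ii) Suppose $\mu=0$ and $S,R_0>0$. The constant step-size $\gamma=\min\{\frac1{4\Lambda},\sqrt{R_0/(ST)}\}$ and weights $w_t=1$ give*

$$
P_T\le4\sqrt{\frac{SR_0}T}+\Big(8\Lambda+\frac{2L\kappa^2}S\Big)\frac{R_0}T.
$$

*(iii) Suppose $\mu>0$, and put $\phi=16\Lambda/\mu$. The step-sizes $\gamma_t=\frac4{\mu(\phi+t)}$ and weights $w_t=\phi+t$ give*

$$
P_T\le\frac{16S}{\mu T}+\frac{256\Lambda^2R_0}{\mu T^2}+\frac{128L\kappa^2(1+\ln T)}{\mu^2T^2}.
$$

In every case the slowest term depends on the noise through $S=(\sigma^2+2MD)/n$, which is the linear speedup.

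**Remark 2.** The conditions $S,R_0>0$ in (ii) are also needed in [1], whose bound divides by $S$ and whose step-size vanishes when $R_0=0$. Remark 4 covers $S=0$.

**Remark 3.** In [1], the last two terms of (iii) are printed as $\big(L^2(1+M/n)^2R_0+L\mu\kappa^2\ln T\big)/(\mu^2T^2)$. The factor $\mu$ in the numerator is misplaced: the proof there attaches it to the first summand, as in (iii). The printed version cannot hold with a universal constant. To see this, take $n=1$, $f(x)=\mu x^2/2$, $L=\mu$, $x_0=\kappa=1$, no noise and the identity compressor. The iterates are positive and independent of $\mu$. Thus $P_T$ grows linearly in $\mu$, while the printed expression stays constant.

### 5.2 Non-convex convergence

**Theorem 2** ([1, Theorem 6]). *Let Assumptions 1–4 hold, read as in Remark 1. With an absolute compressor and a constant step-size $\gamma\le\frac n{2L(M(C+1)+n)}$, Algorithm 1 satisfies*

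$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_0)-f^\star)}{\gamma T}+\frac{2\gamma L(M\zeta^2+\sigma^2)}n+2\gamma^2L^2\kappa^2.
$$

Both theorems are proved in Appendix A.

## 6 Conclusion

One step of EF-SGD on a smooth convex function can be analyzed as a step on a quadratic, where the effect of compression is given by the law of cosines. This removes the perturbation estimates from the proof of the theorem of Sahu et al. Lemma 2 uses nothing about the algorithm beyond (2) and (3), so it also applies to contractive compressors and to delayed updates.

## A Convergence analysis

In §A.1 we sum Lemma 2 over the iterations. Theorem 2 is proved in §A.2 and Theorem 1 in §A.3.

### A.1 Technical result

**Lemma 3.** *Let Assumptions 1, 2, 3 and 5 hold, and let the compressor be absolute. Suppose that $\gamma_t\le\frac1{2\Lambda}$ for all $t$, and that*

$$
(1-\mu\gamma_t)\frac{w_t}{\gamma_t}\le\frac{w_{t-1}}{\gamma_{t-1}}\qquad(1\le t\le T). \tag{5}
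$$

*Then*

$$
W_TP_T\le\frac{2w_0R_0}{\gamma_0}+2\sum_{t=0}^Tw_t\big(S\gamma_t+L\kappa^2\gamma_{t-1}^2\big).
$$

*Proof.* Let $r_t=\mathbb E\|y_t-x^\star\|^2$. Then $r_0=R_0$, and each $r_t$ is finite by Lemma 2 and (4). Take expectations in Lemma 2, multiply by $2w_t/\gamma_t$ and use (4):

$$
w_t\big(\mathbb Ef(x_t)-f^\star\big)\le2(1-\mu\gamma_t)\frac{w_t}{\gamma_t}r_t-2\frac{w_t}{\gamma_t}r_{t+1}+2w_t\big(S\gamma_t+L\kappa^2\gamma_{t-1}^2\big).
$$

Sum over $0\le t\le T$. By (5), the coefficients of $r_1,\dots,r_{T+1}$ are nonpositive. By convexity, the left-hand sides add up to at least $W_TP_T$. ∎

### A.2 Non-convex convergence analysis

*Proof of Theorem 2.* Put $a=\nabla f(x_t)$ and $b=\nabla f(y_t)$. The Euclidean law of cosines gives

$$
2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2\ge\|a\|^2-L^2\|\bar e_t\|^2.
$$

By Assumption 4, $\frac1n\sum_i\|\nabla f_i(x_t)\|^2\le(C+1)\|a\|^2+\zeta^2$. Hence (3) and the bound on $\gamma$ give

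$$
\mathbb E_t\|\bar g_t\|^2\le\frac{\|a\|^2}{2L\gamma}+\frac{M\zeta^2+\sigma^2}n.
$$

By (2) and smoothness,

$$
\begin{aligned}
\mathbb E_tf(y_{t+1})&\le f(y_t)-\gamma\langle a,b\rangle+\frac{L\gamma^2}2\mathbb E_t\|\bar g_t\|^2\\
&\le f(y_t)-\frac\gamma4\|a\|^2+\frac{\gamma L^2}2\|\bar e_t\|^2+\frac{\gamma^2L(M\zeta^2+\sigma^2)}{2n}.
\end{aligned}
$$

Take expectations, sum over $t<T$, and use (4) and $f(y_T)\ge f^\star$. Multiplying by $4/(\gamma T)$ gives the claim. ∎

### A.3 Convex convergence analysis

*Proof of Theorem 1.* Each part is a substitution in Lemma 3.

**Constant step-size.** The weights $w_t=(1-\mu\gamma/2)^{-(t+1)}$ satisfy (5), and they equal $1$ when $\mu=0$. We have $W_T\ge Tw_0$ and $W_T\ge w_T\ge w_0\exp(\mu\gamma T/2)$. So for every $\gamma\le\frac1{2\Lambda}$, including the step-sizes chosen in [1],

$$
P_T\le\frac{2R_0}\gamma\min\Big\{\frac1T,\ \exp\Big(-\frac{\mu\gamma T}2\Big)\Big\}+2S\gamma+2L\kappa^2\gamma^2. \tag{6}
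$$

(i) Note that $\ell\ge1$. If $\gamma=\frac1{4\Lambda}$, the first term of (6) is at most $8\Lambda R_0\exp(-\frac{\mu T}{8\Lambda})$. If $\gamma=\frac{2\ell}{\mu T}$, it is at most $\mu TR_0\exp(-\ell)\le\varepsilon$. In both cases the other two terms total at most $\frac{4\ell S}{\mu T}+\frac{8\ell^2L\kappa^2}{\mu^2T^2}$. Adding these bounds gives (i).

(ii) Use $1/\gamma\le4\Lambda+\sqrt{ST/R_0}$ in the first term of (6), and $\gamma\le\sqrt{R_0/(ST)}$ in the other two.

**Decreasing step-size.** (iii) Write $s_t=\phi+t$. We have $\phi\ge16$ because $\mu\le L$, and $\gamma_t\le\gamma_0=\frac1{4\Lambda}$. Condition (5) reads $s_t(s_t-4)\le(s_t-1)^2$, which holds. Since $s_t/(s_t-1)^2\le2/t$ for $t\ge1$, Lemma 3 gives

$$
W_TP_T\le\frac{\mu\phi^2R_0}2+\frac{8S(T+1)}\mu+\frac{64L\kappa^2(1+\ln T)}{\mu^2}.
$$

Divide by $W_T\ge T(T+1)/2$ and use $\mu\phi^2=256\Lambda^2/\mu$. ∎

The following two remarks are not needed for Theorem 1.

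**Remark 4 (Vanishing noise).** In (ii), add $(R_0/(L\kappa^2T))^{1/3}$ to the minimum defining $\gamma$, and omit the square root if $S=0$. The same substitution in (6) gives

$$
P_T\le\frac{8\Lambda R_0}T+4\sqrt{\frac{SR_0}T}+4\Big(\frac{L\kappa^2R_0^2}{T^2}\Big)^{1/3}.
$$

This is the sharper rate obtained in [4], and it holds for all $S\ge0$.

**Remark 5 (Removing the logarithm).** The contraction factor $1-\mu\gamma_t$ also permits the weights $w_t=s_t^2$ in (iii), since $s_t^2(s_t-4)\le(s_t-1)^3$. With $U=\sum_{t=0}^Ts_t\ge T(T+1)/2$, Lemma 3 gives

$$
W_TP_T\le\frac{\mu\phi^3R_0}2+\frac{8SU}\mu+\frac{128L\kappa^2T}{\mu^2}.
$$

For the three terms use, respectively, $W_T\ge\phi U$, $W_T\ge U^2/(T+1)$ and $W_T\ge T^3/3$. The result is the bound in (iii) with $1+\ln T$ replaced by $3$.
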